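# Stochastic AUC Maximization with ReLU Networks: Quasi-Polynomial Time Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for AUC maximization with neural networks concern a surrogate loss. They reach a global optimum only under conditions such as the Polyak-Łojasiewicz (PL) inequality. We study the AUC itself, with no such condition. The features have an arbitrary distribution on the unit ball. The probability of a positive label is a monotone Lipschitz function of a ReLU network, of any depth, with bounded weights and $N$ affine pieces. For fixed $N$, we show that the complexity of coming within $\epsilon$ of the best possible AUC is

$$\exp\big(\log^{2^{\Theta(N)}}(1/\epsilon)\big).$$

The upper bound is attained by a one-pass stochastic algorithm whose sample size does not depend on the dimension. Earlier distribution-free bounds were exponential in a power of $1/\epsilon$. The lower bound assumes the hardness of continuous learning with errors, and it holds whatever type of predictor the algorithm returns. Polynomial time is already impossible when the labels come exactly from three hidden ReLU units followed by a sigmoid.

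## 1 Introduction

The area under the ROC curve (AUC) measures how often a scoring function ranks a positive example above a negative one. It does not depend on the class proportions, so it is a standard objective for imbalanced data.

Liu et al. (2020) asked for stochastic algorithms that provably maximize AUC when the scoring function is a neural network. They wrote a square surrogate as a min-max problem and solved it in $\widetilde O(1/(\mu^2\epsilon))$ iterations, assuming a PL inequality with constant $\mu$. This places the difficulty in the assumption. Even when a very small network describes the data perfectly, their result does not say how large $\mu$ is or whether a good ranking can be found at all. The underlying question remains:

**If a neural network ranks the data optimally, how much computation is needed to find a ranking that is nearly as good?**

We answer it for ReLU networks of fixed size, under arbitrary distributions on the unit ball of $\mathbb R^d$. Let $N$ be the number of affine pieces of the network, and let $B$ bound their norms. Our contributions are as follows.

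- **A quasi-polynomial algorithm.** With balanced classes, a one-pass method comes within $\epsilon$ of the optimal AUC after $T=\exp(O(\log^{2^N}(B/\epsilon)))$ examples and $O(dT^2)$ arithmetic operations (Theorem 1). It needs no PL condition, no margin and no knowledge of the architecture.

- **A lower bound of the same form.** Under a lattice assumption, networks with $N=4r+4$ pieces and $B=1$ require time $\exp(\Omega(\log^{2^r}(1/\epsilon)))$ (Theorem 2). So the power of the logarithm must grow exponentially with $N$.

- **Hardness for three neurons.** Under the same assumption, one hidden layer with three units requires time $\exp(\Omega(\log^2(1/\epsilon)))$. To our knowledge, this is the first superpolynomial lower bound against general algorithms for a fixed architecture with bounded weights and correctly specified labels.

The results are theoretical. The algorithm is not practical, it returns a much larger predictor than the target network, and we report no experiments.

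## 2 Related Work

**Stochastic AUC maximization.** Ying et al. (2016) introduced the saddle-point form of the square surrogate for linear models. Liu et al. (2020) extended it to networks under the PL condition, and Guo et al. (2023) refined the rates. Recent oracle lower bounds cover stochastic PL minimization (Masiha et al., 2026) and nonconvex–strongly-concave problems (Zhang et al., 2026). These works bound the cost of optimization in terms of constants of the objective. They do not determine the cost of attaining the optimal AUC.

**Distribution-free algorithms for networks.** Our setting is the probabilistic concept model of Kearns and Schapire (1994). One monotone Lipschitz unit can be learned in polynomial time (Kakade et al., 2011). For ReLU networks, the best bounds we know use uniform polynomial approximation and are exponential in a power of $B/\epsilon$ (Goel et al., 2017; Goel and Klivans, 2019).

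Functions of a few halfspaces can be learned in quasi-polynomial time when the labels are noiseless and there is a margin (Klivans et al., 2004; Klivans and Servedio, 2008). Those results use the rational approximations of Newman (1964) and Beigel et al. (1995), which are also our starting point. Our update rule is a stochastic form of boosting on level sets (Kalai, 2004; Hébert-Johnson et al., 2018; Globus-Harris et al., 2023), with the kernel of Shalev-Shwartz et al. (2011). The new ingredient is Lemma 2, which removes the margin.

**Hardness of learning small networks.** The superpolynomial lower bounds we know have one of three restrictions:

- The algorithm must output the target architecture (Blum and Rivest, 1992; Goel et al., 2021).
- The number of units grows with $d$ (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024).
- An adversary chooses the label noise (Shalev-Shwartz et al., 2011; Diakonikolas et al., 2022).

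The constructions closest to ours are the statistical query lower bounds of Nasser and Tiegel (2022) and Diakonikolas et al. (2025a). We take from them the idea of putting the signal on central slices of a hidden direction and making the other labels uninformative. Their oppositely labelled slices are extremely close, which corresponds to very large weights. We instead use the threshold degree bound of Sherstov (2013). Related moment matching underlies the correlational query bound of Diakonikolas et al. (2025b).

For noiseless functions of a few halfspaces without a margin, see Alman et al. (2026). We do not settle that problem.

## 3 Preliminaries and Notations

Write $t^+=\max(t,0)$ and let $\|\cdot\|$ be the Euclidean norm. An example is a pair $(\mathbf x,y)$ with $y\in\{-1,1\}$. Put $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $p=\Pr(y=1)\in(0,1)$. Primes denote an independent copy. Counting ties as one half, define

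$$\mathrm{AUC}(g)=\tfrac12+\tfrac12\,\mathbb E\big[\operatorname{sgn}(g(\mathbf x)-g(\mathbf x'))\mid y=1,\ y'=-1\big].$$

Let $\mathrm{AUC}^*$ be the maximum over all measurable $g$. The next proposition is standard (Clémençon et al., 2008). All proofs are in the appendix.

**Proposition 1.** *For every $g$,*

$$\mathrm{AUC}^*=\frac12+\frac{\mathbb E|\eta(\mathbf x)-\eta(\mathbf x')|}{4p(1-p)},\qquad \mathrm{AUC}^*-\mathrm{AUC}(g)\le\frac{\mathbb E|g(\mathbf x)-\eta(\mathbf x)|}{p(1-p)}.$$

A *max-min function* of $N$ variables has the form $f(\mathbf t)=\max_{S\in\mathcal S}\min_{i\in S}t_i$, where $\mathcal S$ is a nonempty family of nonempty subsets of $\{1,\dots,N\}$. By distributivity, every expression built from the variables by maxima and minima has this form. Let $\mathcal H_{N,B}$ consist of the functions $f(\ell_1(\mathbf x),\dots,\ell_N(\mathbf x))$, where $\ell_i(\mathbf x)=\mathbf w_i^\top\mathbf x+b_i$ and $\|\mathbf w_i\|+|b_i|\le B$.

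**Assumption 1.** *(1) $\|\mathbf x\|\le1$. (2) $\eta(\mathbf x)=\sigma(h(\mathbf x))$, where $h\in\mathcal H_{N,B}$, $B\ge1$, and $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $1$-Lipschitz. Both $h$ and $\sigma$ are unknown.*

**Remark:** This covers ReLU networks of any depth. A network with $s$ hidden units has at most $2^s$ affine pieces. A continuous piecewise affine function on a closed convex domain is a max-min function of its own pieces (Ovchinnikov, 2002). So a network that is $\Lambda$-Lipschitz and bounded by $\Lambda$ on the unit ball agrees there with a member of $\mathcal H_{2^s,3\Lambda}$. Conversely, each maximum or minimum of two quantities costs $O(1)$ ReLU units.

Constants in $O(\cdot)$ may depend on $N$. For a polynomial $P=\sum_\alpha c_\alpha\mathbf t^\alpha$, put $\|P\|_*=\sum_\alpha|c_\alpha|2^{|\alpha|}$. This norm is submultiplicative and bounds $|P|$ on $[-1,1]^N$.

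**Warmup.** Approximating a ReLU uniformly to accuracy $\epsilon$ takes degree of order $1/\epsilon$, which explains the earlier exponential bounds. But to improve a constant prediction $c$, it is enough to find a polynomial that correlates with $\eta-c$. This suggests matching only signs, as in the following construction of Beigel et al. (1995).

**Lemma 1.** *Let $f$ be a max-min function of $N$ variables and let $0<\theta\le1/2$. There is a polynomial $P$ with $\log\|P\|_*=O(\log^2(1/\theta))$ such that $P\operatorname{sgn}f\ge1$ at every point of $[-1,1]^N$ where $|f|\ge\theta$.*

Without a margin this is not enough. Where $|f|<\theta$, the polynomial can have the wrong sign and size $\exp(\log^2(1/\theta))$. These points can cancel all the correlation, and decreasing $\theta$ makes the bound worse.

## 4 Algorithms and Theoretical Analysis

We first remove this obstacle and derive the algorithm. We then show that the cost of removing it is unavoidable.

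### 4.1 Level-Set Stochastic Gradient

**Lemma 2 (Correlation without a margin).** *Let $f$ be a max-min function of $N$ variables and let $0<\gamma\le1/2$. There is a polynomial $Q$ with $\log\|Q\|_*=O(\log^{2^N}(1/\gamma))$ such that*

$$f(\mathbf t)Q(\mathbf t)\ge|f(\mathbf t)|-\gamma\qquad\text{for all }\mathbf t\in[-1,1]^N.$$

The proof repairs the errors of Lemma 1 at successively finer scales. Each repair concerns points with one fewer small coordinate, so the process ends after $N$ steps.

Algorithm 1 does not need to know $Q$. It takes kernel gradient steps, each restricted to the points whose current score is in the same bin as that of the new example. The kernel is $\kappa(\mathbf x,\mathbf x')=1/(2-\mathbf x^\top\mathbf x')$, and $\Pi$ is the projection onto $[0,1]$.

> **Algorithm 1: Level-Set Stochastic Gradient**
>
> 1. Set $g_1\equiv0$, $\alpha=T^{-1/2}$ and $J=\lceil T^{1/6}\rceil$. Write $[v]=\lfloor Jv\rfloor/J$.
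> 2. For $t=1,\dots,T$, receive $(\mathbf x_t,y_t)$ and define
> $$g_{t+1}(\mathbf x)=\Pi\Big(g_t(\mathbf x)+\alpha\big(\mathbb I_{y_t=1}-g_t(\mathbf x_t)\big)\,\kappa(\mathbf x_t,\mathbf x)\,\mathbb I_{[g_t(\mathbf x)]=[g_t(\mathbf x_t)]}\Big).$$
> 3. Return $g_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$.

Each step appends one residual layer. Evaluating $g_t$ costs $O(dt)$ arithmetic operations, so training costs $O(dT^2)$.

**Lemma 3 (One-pass analysis).** *Suppose Assumption 1 holds. Let $Q$ be given by Lemma 2 for the max-min function defining $h$, and put $W=\max(1,2\|Q\|_*)$. Then*

$$\mathbb E|g_\tau(\mathbf x)-\eta(\mathbf x)|\le3B\gamma+4WT^{-1/6}.$$

**Theorem 1.** *For every $N$ there is a constant $C_N$ with the following property. If Assumption 1 holds, $0<\epsilon\le1$, and*

$$T\ge\exp\Big(C_N\log^{2^N}\frac{B}{p(1-p)\epsilon}\Big),$$

*then Algorithm 1 satisfies $\mathbb E[\mathrm{AUC}(g_\tau)]\ge\mathrm{AUC}^*-\epsilon$.*

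### 4.2 Lower Bound

We use the continuous learning with errors (CLWE) problem of Bruna et al. (2021). A secret $\mathbf s$ is uniform on the unit sphere of $\mathbb R^m$. A *planted* sample is $(\mathbf v,w)$, where

$$\mathbf v\sim\mathcal N(0,I_m),\qquad w=m\,\mathbf s^\top\mathbf v+e \bmod 1,\qquad e\sim\mathcal N(0,\beta^2).$$

In a *null* sample, $w$ is uniform and independent of $\mathbf v$. Reals are supplied to polynomially many digits.

**Assumption 2.** *For every constant $C\ge1$, with $\beta=\exp(-\log^Cm)$, no circuit family of quasi-polynomial size distinguishes planted from null samples with advantage $1/2$ for all large $m$.*

Gupte et al. (2022) reduce standard LWE to CLWE, with polynomially related noise rates. Bruna et al. (2021) give a quantum reduction from worst-case lattice problems for inverse-polynomial $\beta$.

A *learner* for a class $\mathcal H$ receives $\epsilon$ and independent examples. The examples come from any distribution with $\|\mathbf x\|\le1$ and $\eta=1/(1+e^{-h})$ for some $h\in\mathcal H$. The learner must output a scoring circuit $g$, of any form, with $\mathbb E[\mathrm{AUC}(g)]\ge\mathrm{AUC}^*-\epsilon$.

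**Theorem 2.** *Suppose Assumption 2 holds, and consider learners whose running time is quasi-polynomial in $d/\epsilon$.*

*(a) For every $r\ge1$ there is $c_r>0$ such that no such learner for $\mathcal H_{4r+4,1}$ uses at most $\exp(c_r\log^{2^r}(d/\epsilon))$ examples.*

*(b) There is $c>0$ such that no such learner uses at most $\exp(c\log^2(d/\epsilon))$ examples for the networks*

$$h(\mathbf x)=(\mathbf w_1^\top\mathbf x)^+-(\mathbf w_2^\top\mathbf x)^+-(\mathbf w_3^\top\mathbf x)^+,\qquad\|\mathbf w_i\|\le1/3.$$

*In particular, these are lower bounds on the running time of every learner.*

**Remark:** In the hard instances, $p\in[1/4,3/4]$, and $d$ and $1/\epsilon$ are polynomially related. So for $N\ge8$, the optimal power of the logarithm lies between $2^{\lfloor N/4\rfloor-1}$ and $2^N$.

The proof has two steps. The first constructs a signal in fixed dimension that analytic functions cannot detect. Fix $k$, let $m$ be large, and call the first coordinate of $\mathbf u\in\mathbb R^k$ its *flag* $u_0$. Let $\mathbb D=\{\mathbf u\in\mathbb C^k:\|\mathbf u\|_\infty<m\}$, and write $\|\mu\|$ for the total variation norm.

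**Definition 1.** Let $F:\mathbb R^k\to\mathbb R$ vanish whenever $|u_0|\ge m$. A *$\delta$-witness* for $F$ is a signed measure $\mu$ on $[-1,1]^k$, with $m^{O(1)}$ atoms, such that:

1. $\mu(\mathbf u)F(\mathbf u)>0$ at every atom.
2. $\|\mu\|\ge1/m$ and $\sum_{\mathbf u}\mu(\mathbf u)/F(\mathbf u)\le m^2$.
3. $|\int\Psi\,d\mu|\le\delta$ for every holomorphic $\Psi$ on $\mathbb D$ with $|\Psi|\le1$.

**Lemma 4 (Witnesses).** *For all large $m$, the following functions exist, with coefficients bounded by $m^{O(1)}$.*

*(a) For each fixed $r\ge1$, a max-min function of $4r+4$ affine functions on $\mathbb R^{2r+1}$ that has an $\exp(-\Omega(\log^{2^r}m))$-witness.*

*(b) A function $q_1^+-q_2^+-q_3^+$ on $\mathbb R^2$, with quadratic $q_i$, that has an $\exp(-\Omega(\log^2m))$-witness.*

The second step hides the witness in high dimension. CLWE samples let us place it near every point of a hidden lattice. A random linear map then blurs every copy except the one at the origin, which is the only copy the network must represent.

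**Lemma 5 (Reduction).** *Let $F$ be as in Lemma 4, with a $\delta$-witness. There is a constant $C$ such that the following holds for $2^{-\sqrt m}\le\beta\le m^{-3C}$. A randomized circuit of size $(m/\beta)^{O(1)}$ turns fresh samples into an example $(\mathbf x,y)$, with $\|\mathbf x\|\le1$ and $d=O(m^2)$, such that:*

1. *For null samples, the example is within total variation distance $\beta$ of a distribution in which $\mathbf x$ and $y$ are independent.*
2. *For planted samples with any secret, it is within $m^C(\delta+\beta)$ of a distribution with $\eta=1/(1+e^{-h})$. Here $h$ lies in the corresponding class of Theorem 2, $p\in[1/4,3/4]$, and $\mathrm{AUC}^*\ge1/2+m^{-C}$.*

### 4.3 Extensions

**Imbalanced data.** Suppose $\sigma$ is logistic and we can sample each class separately. Drawing the classes with equal probability leaves every AUC unchanged and only translates the argument of $\sigma$. Assumption 1 still holds, so Theorem 1 applies with $p=1/2$.

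**Other losses.** Lemma 3 bounds $\mathbb E|g-\eta|$, so it also bounds the excess classification error and the excess squared loss. Conversely, excess squared or logistic loss $\epsilon^2$ implies $\mathbb E|g-\eta|\le\epsilon$, by the Cauchy–Schwarz and Pinsker inequalities. Theorem 2 therefore holds for these two regression problems as well.

**The PL condition.** Under Assumption 2, no reparameterization or overparameterization can turn a convergence rate under PL into a polynomial-time AUC guarantee for all three-neuron distributions. Such a guarantee would contradict Theorem 2(b).

## 5 Conclusion

For every fixed ReLU architecture, the optimal AUC under a correctly specified model can be approached in quasi-polynomial time. Under a lattice assumption, both this form and the exponential growth of its exponent in the number of pieces are necessary. The exact exponent remains open, as do the case of two hidden units with bounded weights and the case of noiseless labels.

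## A Appendix

### A.1 Proof of Proposition 1

Bayes' rule and symmetrization give

$$\mathrm{AUC}(g)-\frac12=\frac{\mathbb E[\eta(1-\eta')\operatorname{sgn}(g-g')]}{2p(1-p)}=\frac{\mathbb E[(\eta-\eta')\operatorname{sgn}(g-g')]}{4p(1-p)}.$$

The last integrand is maximized pointwise by $g=\eta$, which gives the first formula. It falls short of $|\eta-\eta'|$ only when $(\eta-\eta')(g-g')\le0$. In that case the shortfall is at most $2|\eta-\eta'|\le2|g-\eta|+2|g'-\eta'|$. Taking expectations gives the second formula. ∎

### A.2 Proof of Lemma 1

Let $X=\lceil\log_2(1/\theta)\rceil$ and define

$$\pi(t)=\prod_{j=0}^X(t+2^{-j})^{2N},\qquad q(t)=\pi(t)+\pi(-t),\qquad R=\pi/q.$$

Then $q\ge\pi(0)=2^{-NX(X+1)}$, $0\le R\le1$, and $R(-t)=1-R(t)$.

For $t\in[\theta,1]$, each ratio $|t-2^{-j}|/(t+2^{-j})$ is at most $1$. For an index with $2^{-j}\le t\le2^{1-j}$, it is at most $1/3$. Hence $R(t)\ge1-9^{-N}$ and $R(-t)\le9^{-N}$.

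Put $\Sigma=\sum_{S\in\mathcal S}\prod_{i\in S}R(t_i)$. If $f\ge\theta$, one product is at least $1-N9^{-N}\ge8/9$. If $f\le-\theta$, every product is at most $9^{-N}$, so $\Sigma\le2/9$. Therefore the polynomial

$$P=4\Big(\Sigma-\frac12\Big)\prod_{i=1}^N\frac{q(t_i)}{\pi(0)}$$

has the required sign property. Since $\|\pi\|_*\le3^{2N(X+1)}$, we have $\log\|P\|_*=O(X^2)$. ∎

### A.3 Proof of Lemma 2

Let $n_\gamma(\mathbf t)$ be the number of coordinates with $|t_i|<\gamma$. We prove the following by induction on $k=0,\dots,N-1$. For every $0<\gamma\le1/2$, there is a polynomial $Q_{k,\gamma}$ such that, on $[-1,1]^N$,

$$fQ_{k,\gamma}\ge|f|\,\mathbb I_{n_\gamma\le k}-\gamma,\qquad \log\|Q_{k,\gamma}\|_*=O\big(\log^{2^{k+1}}(1/\gamma)\big).\tag{1}$$

The first inequality also holds for $k=-1$ with $Q_{-1,\gamma}=0$, and we start from there.

Put $\theta=\gamma^{2N}\le\gamma/2$ and take $P$ from Lemma 1. Choose an integer $n=O(\log(1/\gamma))$ with $2^N\theta^n\|P\|_*\le\gamma/4$. Define

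$$G(\mathbf t)=\sum_{|S|=N-k}\ \prod_{i\in S}(t_i/\gamma)^{2n}\ge0,$$

where the sum is over subsets of $\{1,\dots,N\}$. If $n_\gamma\le k$, one term is at least $1$, so $G\ge1$. If $n_\theta\ge k+1$, every term contains a coordinate of modulus below $\theta$, so $G\le2^N\theta^{2n}\gamma^{-2nN}=2^N\theta^n$.

Set

$$V=\max(1,\|PG\|_*),\qquad\gamma'=\min\big(\theta,\gamma/(4V)\big),\qquad Q_{k,\gamma}=PG+VQ_{k-1,\gamma'}.$$

Both $\log V$ and $\log(1/\gamma')$ are $O(\log^2(1/\gamma))$, so the norm bound in (1) follows by induction. Also $VfQ_{k-1,\gamma'}\ge-V\gamma'\ge-\gamma/4$ everywhere. There are four cases.

1. **$|f|\ge\theta$.** Then $fPG\ge|f|G\ge|f|\mathbb I_{n_\gamma\le k}$, and (1) follows.

2. **$|f|<\theta$ and $n_\theta\ge k+1$.** Then $|fPG|\le2^N\theta^n\|P\|_*\le\gamma/4$.

3. **$|f|<\gamma'$.** Then $|fPG|\le V\gamma'\le\gamma/4$.

4. **$\gamma'\le|f|<\theta$ and $n_\theta\le k$.** The value of $f$ equals one of the coordinates. That coordinate is counted by $n_\theta$ but not by $n_{\gamma'}$, so $n_{\gamma'}\le k-1$. By induction, $fQ_{k,\gamma}\ge-V|f|+V(|f|-\gamma')\ge-\gamma/4$.

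In cases 2–4 we have $|f|<\gamma/2$, so $fQ_{k,\gamma}\ge-\gamma/2\ge|f|-\gamma$. This proves (1).

Finally take $Q=Q_{N-1,\gamma/2}$. If $n_{\gamma/2}\le N-1$, the lemma follows from (1). Otherwise $|f|<\gamma/2$, and $fQ\ge-\gamma/2\ge|f|-\gamma$. ∎

### A.4 Proof of Lemma 3

**Test functions.** We have $\kappa(\mathbf x,\mathbf x')=\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle$, where $\Phi(\mathbf x)=(2^{-(j+1)/2}\mathbf x^{\otimes j})_{j\ge0}$ and $\|\Phi(\mathbf x)\|\le1$.

A product of $n$ affine functions with $\|\mathbf w\|+|b|\le1$ equals $\sum_{j\le n}\langle A_j,\mathbf x^{\otimes j}\rangle$ with $\sum_j\|A_j\|\le1$. It is therefore a linear function of $\Phi(\mathbf x)$ of norm at most $2\cdot2^n$. So $Q$, composed with any $N$ such affine functions, is a linear function of $\Phi(\mathbf x)$ of norm at most $W$.

Fix $c\in[0,1]$. Since $|h|\le B$, we may redefine $\sigma$ outside $[-B,B]$ to continue with slope one. There is then $t_c$ with $|t_c|\le B+1$ and $\sigma(t_c)=c$. The affine functions $(\ell_i-t_c)/(3B)$ satisfy $\|\mathbf w\|+|b|\le1$, and their max-min function is $f_c=(h-t_c)/(3B)$. Let $Q_c$ be $Q$ composed with them.

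Since $\sigma$ is nondecreasing and $1$-Lipschitz, $\eta-c=\lambda f_c$ pointwise for some $0\le\lambda\le3B$. Lemma 2 gives

$$(\eta-c)Q_c\ge|\eta-c|-3B\gamma.\tag{2}$$

**Descent.** For $c\in\{0,1/J,\dots,1\}$, put $\mathbf m_{t,c}=\mathbb E_{\mathbf x}[(\eta-g_t)\,\mathbb I_{[g_t]=c}\,\Phi]$. Projection does not increase the distance to $\eta$, and each step has size at most $\alpha$. Averaging over the new example gives

$$\mathbb E_t\,\mathbb E_{\mathbf x}(g_{t+1}-\eta)^2\le\mathbb E_{\mathbf x}(g_t-\eta)^2-2\alpha\sum_c\|\mathbf m_{t,c}\|^2+\alpha^2.$$

Summing over $t$ gives $\mathbb E\sum_c\|\mathbf m_{\tau,c}\|^2\le1/(2\alpha T)+\alpha/2=T^{-1/2}$.

**Conclusion.** Integrate (2) over the bin $[g_\tau]=c$ and sum over $c$. On that bin $|g_\tau-c|\le1/J$, and everywhere $|Q_c|\le W$. Hence

$$\mathbb E_{\mathbf x}|g_\tau-\eta|\le3B\gamma+\frac{W+1}{J}+W\sum_c\|\mathbf m_{\tau,c}\|.$$

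By Cauchy–Schwarz, the last sum has expectation at most $\sqrt{J+1}\,T^{-1/4}\le\sqrt3\,T^{-1/6}$. The lemma follows. ∎

### A.5 Proof of Theorem 1

Let $\epsilon'=p(1-p)\epsilon$ and $\gamma=\epsilon'/(6B)$. By Lemma 2, $\log W=O(\log^{2^N}(B/\epsilon'))$. For large enough $C_N$ we therefore have $T\ge(8W/\epsilon')^6$. Lemma 3 gives $\mathbb E|g_\tau-\eta|\le\epsilon'$, and Proposition 1 finishes the proof. ∎

### A.6 Proof of Lemma 4

Sherstov (2013) proved that every real polynomial that sign-represents the conjunction of two majority functions, on disjoint sets of $n$ bits, has degree $\Omega(\log n)$. We use this in the following form.

**Fact.** *There is $c_0>0$ such that, for all small $\theta$, the following holds with $K=\lceil c_0\log(1/\theta)\rceil$. There are probability measures $\nu_+,\nu_-$ on $[-1,1]^2$, with $O(K^2)$ atoms, whose moments of degree below $K$ agree. On the support of $\nu_\pm$ we have $\pm\min(a,b)\ge\theta$.*

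To see this, take an odd $n\in[1/(2\theta),1/\theta]$. Split the grid $\{\pm1/n,\pm3/n,\dots,\pm1\}^2$ by the sign of $\min(a,b)$, and map each point to its vector of monomials of degree below $K$. If the two convex hulls were disjoint, a separating hyperplane would give a polynomial in $a$ and $b$. Substituting the two averages of the bits would contradict Sherstov's theorem. So the hulls meet, and Carathéodory's theorem bounds the number of atoms.

We also use Cauchy's estimate. If $\Psi$ is holomorphic and $|\Psi|\le1$ on $\mathbb D$, then its homogeneous part of degree $j$ satisfies

$$|\Psi_j|\le m^{-j}\quad\text{on }[-1,1]^k.\tag{3}$$

**Part (b).** In coordinates $(u_0,a)$, put

$$q_2=20-4(u_0^2+a^2),\qquad q_1=q_2+a(2-u_0),\qquad q_3=u_0(2-u_0).$$

All three are negative when $|u_0|\ge m$. On $[-1,1]^2$, both $q_1$ and $q_2$ are positive, so

$$F=q_1^+-q_2^+-q_3^+=(2-u_0)\min(a,a-u_0).$$

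Apply the Fact with $\theta=1/m$. Let $\mu$ be the image of $\nu_+-\nu_-$ under $(a,b)\mapsto((a-b)/2,\,a/2)$. Its atoms have the sign of $F$, and $|F|\ge1/(2m)$ at each of them. Also $\|\mu\|=2$. It annihilates polynomials of degree below $K$, so (3) gives $|\int\Psi\,d\mu|\le4m^{-K}$.

**Part (a): the function.** Use coordinates $(u_0,a_1,b_1,\dots,a_r,b_r)$ and put $v=m^ru_0$. Define

$$\omega_i=\min(v-4m^{i-1}+1,\ m^i+1-v),\qquad H=\max\Big(1-v,\ \max_{1\le i\le r}\min(a_i,b_i,\omega_i)\Big),$$

$$F=\max\big(\min(H,(2+u_0)^+),\ -(2-u_0)^+\big).$$

This uses $4r+4$ affine functions, including zero. We have $H>0$ for $u_0\le-2$ and $H<0$ for $u_0\ge2$. So $F=0$ whenever $|u_0|\ge2$.

Let $I_i=[4m^{i-1-r},m^{i-r}]$. For $u_0\in I_i$ we have $\omega_i\ge1$, while $1-v$ and the other $\omega_j$ are at most $-1$. So on the unit cube,

$$F=1\ \text{ if }u_0=0,\qquad F=\min(a_i,b_i)\ \text{ if }u_0\in I_i.\tag{4}$$

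**Part (a): the measure.** Let $D=\lfloor m^{1/8}\rfloor$ and $\Omega_i=[0,m^{i-r}]\times[-1,1]^{2i}$. Put

$$\delta_0=1/m,\qquad\delta_{i+1}=\exp\big(-\tfrac{c_0}{8}\log^2(1/\delta_i)\big).$$

For large $m$ this sequence decreases, and $\delta_r=\exp(-\Theta(\log^{2^r}m))$. We construct measures $\mu_i$ on $\Omega_i$ such that

$$\Big|\int P\,d\mu_i\Big|\le\delta_i\sup_{\Omega_i}|P|\qquad\text{whenever }\deg P\le D.\tag{5}$$

Let $\mu_0$ be an atom of mass $1/m$ at $0$.

Suppose $\mu_i$ is given. By Markov's inequality for derivatives, a univariate polynomial of degree at most $D$ with supremum $A$ on $[0,m^{i+1-r}]$ varies by at most $8D^2A/m\le A/2$ on $[0,4m^{i-r}]$. So $A$ is at most twice its supremum on $I_{i+1}$.

Thus $P\mapsto\int P\,d\mu_i$ has norm at most $2\delta_i$ with respect to the supremum over $I_{i+1}\times[-1,1]^{2i}$. By finite-dimensional duality and Carathéodory's theorem, this functional is represented by a signed measure $\lambda=\lambda^+-\lambda^-$ on that set. It has $\|\lambda\|\le2\delta_i$ and $m^{O(1)}$ atoms.

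Apply the Fact with $\theta=\sqrt{\delta_i}$, and shrink both measures by the factor $\theta$. They now lie in $[-\theta,\theta]^2$ and satisfy $\pm\min(a,b)\ge\delta_i$. Using them for the coordinates $(a_{i+1},b_{i+1})$, set

$$\mu_{i+1}=\mu_i\otimes\nu_++\lambda^-\otimes\nu_+-\lambda^+\otimes\nu_-.$$

On polynomials of degree at most $D$, this measure acts as $\lambda^+\otimes(\nu_+-\nu_-)$.

Consider a polynomial in $(a,b)$ of degree at most $D$ that is bounded by $1$ on $[-1,1]^2$. Apply Markov's inequality repeatedly along lines through the origin. On $[-\theta,\theta]^2$, this bounds its homogeneous part of degree $j$ by $(D^2\theta)^j\le\theta^{j/2}$. The parts with $j<K$ integrate to zero against $\nu_+-\nu_-$. So the constant in (5) for $\mu_{i+1}$ is at most

$$2\delta_i\cdot2\sum_{j\ge K}\theta^{j/2}\le8\delta_i\theta^{K/2}\le\delta_{i+1}.$$

**Part (a): verification.** Take $\mu=\mu_r$. The atoms with $u_0=0$ are positive and have total mass $1/m$. By (4), the atoms with $u_0\in I_{i+1}$ have the sign of $F$ and satisfy $|F|\ge\delta_i$. Their total variation is at most $2\delta_i$. Hence $1/m\le\|\mu\|\le1$ and $\sum\mu/F\le1+2r$.

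Finally, truncate $\Psi$ at degree $D$. By (3) and (5), $|\int\Psi\,d\mu|\le2\delta_r+m^{-D}\le3\delta_r$. ∎

### A.7 Proof of Lemma 5

Constants may depend on $k$ and on the polynomial bounds in Lemma 4. They do not depend on $m$, $\beta$ or the secret. We first work with exact reals.

**Step 1: a labelled distribution.** Let $C_0$ be a large constant, fixed in Step 3, and put $\phi=\tanh(m^{-C_0}F/2)$. Let $Z=\sum_{\mathbf u}\mu(\mathbf u)/\phi(\mathbf u)$. By Definition 1, $1/m\le Z\le m^{O(1)}$.

Let $\nu$ be the law of $(\mathbf u,y)$ with $\Pr(\mathbf u)=\mu(\mathbf u)/(Z\phi(\mathbf u))$ and $\mathbb E[y\mid\mathbf u]=\phi(\mathbf u)$. For holomorphic $\Psi$,

$$\mathbb E_\nu|\phi(\mathbf u)|=\|\mu\|/Z\ge m^{-O(1)},\qquad|\mathbb E_\nu[y\Psi(\mathbf u)]|\le m\delta\sup_{\mathbb D}|\Psi|.\tag{6}$$

**Step 2: the sampler.** Define

$$L\mathbf z=\Big(\sum_{i=1}^k(4m^2)^{i-1}z_i,\ z_2,\dots,z_k\Big),\qquad\Gamma=m^{-2k-4},\qquad\rho=m^{-4k-7}.$$

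For large $m$, both $L$ and $L^{-1}$ have norm at most $m^{2k}$. If $\mathbf j\in\mathbb Z^k\setminus\{0\}$ and $\|\mathbf j\|\le m^2$, the flag of $L\mathbf j$ is a nonzero integer. Put $\mathbf z(\mathbf u)=\rho L^{-1}\mathbf u$. Then $\|\mathbf z(\mathbf u)\|\le\Gamma/m$ on $\mathbb D$.

One trial draws the following independently:

- $(\mathbf u,y)\sim\nu$;
- a $k\times k$ matrix $M$ such that $M-I$ has independent $\mathcal N(0,\Gamma^2)$ entries;
- $k$ samples, whose vectors form the columns of $A\in\mathbb R^{m\times k}$ and whose scalars form $\mathbf w$.

The trial is accepted if

$$\mathbf w-M^{-\top}\mathbf z(\mathbf u)\in\mathbb Z^k+[-\beta,\beta]^k.$$

At the first accepted trial, put $Y=AM$. Let $\bar Y$ be $Y$ rounded toward zero to $m$ binary places, or zero if $\|Y\|_F>m$. Output $y$ and

$$\mathbf x=\tfrac12\big(1,\ \bar Y/m,\ \bar Y\otimes\bar Y/m^2\big).$$

For null samples, the acceptance probability is $(2\beta)^k$ whatever the values of $A,M,\mathbf u,y$. So $\mathbf x$ and $y$ are independent.

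**Step 3: the planted network.** Fix the secret $\mathbf s$, and let $\mathbf e$ be the vector of the $k$ errors. Define

$$\boldsymbol\xi=mA^\top\mathbf s-M^{-\top}\mathbf z(\mathbf u),\qquad U(Y)=\rho^{-1}mLY^\top\mathbf s.$$

Then

$$U(Y)=\mathbf u+\rho^{-1}LM^\top\boldsymbol\xi.\tag{7}$$

Let $h(\mathbf x)=m^{-C_0}F(U(\bar Y))$. Each affine or quadratic function occurring in $F$ becomes a linear function of $\mathbf x$ of norm $m^{O(1)}$. Choose $C_0$ so that, after scaling, all these norms are at most $1/3$. Then $h$ is in the required class and $|h|\le1$.

The *ideal distribution* keeps the law of $\mathbf x$ and draws the label with mean $\tanh(h(\mathbf x)/2)$. Thus $\eta=1/(1+e^{-h})$ and $p\in[1/4,3/4]$.

**Step 4: where accepted points lie.** Given everything except $\mathbf e$, a trial is accepted with probability

$$\chi(\boldsymbol\xi)=\Pr\big(\boldsymbol\xi+\mathbf e\in\mathbb Z^k+[-\beta,\beta]^k\big).$$

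This function is periodic, with integral $(2\beta)^k$ over a unit cube. The vector $mA^\top\mathbf s$ has law $\mathcal N(0,m^2I_k)$, and its density modulo $\mathbb Z^k$ lies in $[1/2,2]$. So the acceptance probability is within a factor two of $(2\beta)^k$.

From now on we condition on acceptance. Call the trial *central* if $\|\boldsymbol\xi\|_\infty<1/2$. The Gaussian density above is at most $m^{-k}$ everywhere and is $\Omega(m^{-k})$ on bounded sets. So for every atom $\mathbf u$,

$$\Pr(\text{central},\ \mathbf u)=\Theta(m^{-k})\,\nu(\mathbf u).\tag{8}$$

Let $\mathcal E$ be the event that $\|A\|_F\le m/2$, $\|M-I\|_F\le m\Gamma/2$ and $\|\mathbf e\|\le m\beta$. By Gaussian tail bounds, $\Pr(\mathcal E^c)\le e^{-m}\beta^{-k}\le\beta$.

On $\mathcal E$ we have $\|Y\|_F\le m$, and $\boldsymbol\xi=\mathbf j+O(m\beta)$ for some $\mathbf j\in\mathbb Z^k$ with $\|\mathbf j\|\le m^2$. The trial is central exactly when $\mathbf j=0$. In that case, (7) gives

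$$\big|\tanh(h(\mathbf x)/2)-\phi(\mathbf u)\big|\le m^{O(1)}\beta.\tag{9}$$

If $\mathbf j\ne0$, then

$$\|LM^\top\boldsymbol\xi-L\mathbf j\|\le m^{2k}\big(m^3\Gamma+O(m\beta)\big)\le1/2.$$

By (7), the flag of $U(\bar Y)$ has modulus at least $1/(2\rho)-2\ge m$. So $h(\mathbf x)=0$ on noncentral trials in $\mathcal E$.

**Step 5: noncentral labels are nearly unbiased.** Let $Y_\perp$ be the component of $Y$ orthogonal to $\mathbf s$, viewed as an $(m-1)\times k$ matrix. Since $mY^\top\mathbf s=M^\top\boldsymbol\xi+\mathbf z(\mathbf u)$, the variables $(\mathbf u,\boldsymbol\xi,M,Y_\perp)$ determine $Y$. The joint density of $(\mathbf u,y,\boldsymbol\xi,M,Y_\perp)$ is proportional to $\nu(\mathbf u,y)\,\chi(\boldsymbol\xi)\,R_Y(M)$, where

$$R_Y(M)=|\det M|^{1-m}\exp\Big(-\frac{\|M-I\|_F^2}{2\Gamma^2}-\frac{\|YM^{-1}\|_F^2}{2}\Big).$$

The determinant is the Jacobian from multiplying the $m-1$ orthogonal rows of $A$ by $M$.

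On noncentral trials, change variables by the translation

$$\widetilde M=M+\frac{\boldsymbol\xi\,\mathbf z(\mathbf u)^\top}{\|\boldsymbol\xi\|^2}.$$

Now $mY^\top\mathbf s=\widetilde M^\top\boldsymbol\xi$. So $Y$ is determined by $(\boldsymbol\xi,\widetilde M,Y_\perp)$, without reference to $\mathbf u$. Given these three variables, the law of $(\mathbf u,y)$ is $\nu$ reweighted by

$$\Psi(\mathbf u)=R_Y\Big(\widetilde M-\frac{\boldsymbol\xi\,\mathbf z(\mathbf u)^\top}{\|\boldsymbol\xi\|^2}\Big)\Big/R_Y(\widetilde M).$$

On $\mathcal E$, the conditioning variables satisfy $\|\widetilde M-I\|_F\le m\Gamma$, $\|Y\|_F\le m$ and $\|\boldsymbol\xi\|\ge1/2$. Fix such values.

Write each squared Frobenius norm in $R_Y$ as $\operatorname{tr}(X^\top X)$. Then $\log R_Y$ extends holomorphically to complex matrices with $\|M-I\|_F\le2m\Gamma$. Its gradient there has norm at most $2m/\Gamma+O(m^2)\le3m/\Gamma$.

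For $\mathbf u\in\mathbb D$, the displacement from $\widetilde M$ has norm at most $2\Gamma/m$. So $\Psi$ extends holomorphically to $\mathbb D$ with $|\Psi|\le e^6$, and $\Psi\ge e^{-6}$ at real points. By (6),

$$\big|\mathbb E[y\mid\boldsymbol\xi,\widetilde M,Y_\perp]\big|=\frac{|\mathbb E_\nu[y\Psi]|}{\mathbb E_\nu\Psi}\le e^{12}m\delta.\tag{10}$$

**Step 6: distance and signal.** Let $\mathcal F$ reveal whether the trial is central. Let it also reveal $(\mathbf u,Y)$ on central trials and $(\boldsymbol\xi,\widetilde M,Y_\perp)$ on the others. It determines $\mathbf x$. Given $\mathbf u$, the label is independent of all other variables, so $\mathbb E[y\mid\mathcal F]=\phi(\mathbf u)$ on central trials.

By Jensen's inequality, Step 4 and (10), the distance to the ideal distribution is at most

$$\tfrac12\,\mathbb E\big|\mathbb E[y\mid\mathcal F]-\tanh(h(\mathbf x)/2)\big|\le m^{O(1)}(\delta+\beta).$$

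In the ideal distribution, $\eta=1/2$ with probability at least one half, by (8) and Step 4. Hence $\mathbb E|\eta-\eta'|\ge\mathbb E|\eta-1/2|$. Proposition 1, together with (6), (8) and (9), gives

$$\mathrm{AUC}^*-\tfrac12\ge\Omega(m^{-k})\,\mathbb E_\nu|\phi|-m^{O(1)}\beta\ge m^{-C}$$

when $C$ is large enough and $\beta\le m^{-3C}$.

**Step 7: finite precision.** Stop after $\lceil m\beta^{-k}\rceil$ trials. All of them are rejected with probability at most $e^{-m}$. Hard-wire $\nu$ into the circuit and compute with $m^2$ binary digits.

Before conditioning, and for $M$ near $I$, the entries of $\mathbf w$ and $Y$ have bounded densities. So in each trial, the acceptance decision and $\bar Y$ agree with the exact ones except with probability $e^{-\Omega(m)}$. Since $\beta\ge2^{-\sqrt m}$, the total additional error is $e^{-\Omega(m)}\le\beta$. ∎

### A.8 Proof of Theorem 2

Use the corresponding part of Lemma 4, with $r=1$ in part (b). It gives a $\delta$-witness with $\delta=\exp(-c'\log^{2^r}m)$ for some $c'>0$. Apply Lemma 5 with $\beta=\exp(-\log^{2^r+1}m)\le\delta$, and put $\epsilon=m^{-C}/8$.

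Suppose a learner of the excluded kind exists. Since $\log(d/\epsilon)=O(\log m)$, it uses at most $\delta^{-1/2}$ examples when the constant in the theorem is small enough.

Run the learner on examples from the reduction, enforcing its time bound, to obtain $g$. Draw $\lceil m/\epsilon^2\rceil$ fresh pairs and average

$$\mathbb I_{y=1,\,y'=-1}\operatorname{sgn}\big(g(\mathbf x)-g(\mathbf x')\big).$$

Answer "planted" if the average exceeds $\epsilon/2$.

The test uses $\delta^{-1/2}+m^{O(1)}$ examples. Replacing all of them by examples from the comparison distributions in Lemma 5 changes its acceptance probability by at most $(\delta^{-1/2}+m^{O(1)})\cdot2m^C\delta=o(1)$.

In the null case the statistic has mean zero for every $g$. In the planted case, Markov's inequality shows that, with probability at least $3/4$,

$$\mathrm{AUC}(g)\ge\mathrm{AUC}^*-4\epsilon\ge\tfrac12+4\epsilon.$$

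The statistic then has mean $2p(1-p)(\mathrm{AUC}(g)-1/2)\ge\epsilon$. By Hoeffding's inequality, the test has advantage at least $3/4-o(1)$. It is computed by a circuit of quasi-polynomial size, which contradicts Assumption 2. ∎
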